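# An exact sum rule for second-order contingent derivatives of monotone maps on $\mathbb R^n$ with maximal sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known sum rules for contingent derivatives of set-valued maps need qualification conditions, and without them both inclusions can fail. We consider finitely many monotone maps on $\mathbb R^n$ and assume only that their sum is maximal monotone. We prove an exact formula for the second-order contingent derivative of the sum. In this formula each summand is differentiated separately, after a common anisotropic change of variable and the subtraction of a skew affine term. The main result is that a suitable renormalization always exists. An exact formula for the corresponding generalized perturbation maps follows. For semialgebraic maps and first-order derivatives, the renormalization reduces to fixed rational weights in $[1,2]$, and every rational weight in $(1,2]$ is needed in some example.

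**Key words:** second-order contingent derivative, sum rule, maximal monotone map, generalized perturbation map, John ellipsoid

## INTRODUCTION

Sensitivity analysis of the generalized perturbation map
$$G(x,z)=\{y\mid z\in F(x,y)+K(y)\}$$
requires the derivative of a sum of set-valued maps, see [2–4]. In [1], Anh corrected the second-order sum rule of [2]. One inclusion is obtained there from proto-differentiability and metric subregularity, in the manner of [5], and the other from a condition on TP-derivatives.

Other exact rules also have hypotheses at the point of differentiation. They use inner calmness* and subregularity in [6, 7], parabolic regularity in [8], and polyhedral structure with a nondegeneracy condition in [9]. For monotone maps, the closest result is that of Pennanen, Rockafellar and Théra [10]: graphical limits commute with sums under an interiority condition on the domains of the limits. Such hypotheses cannot simply be deleted, because the derivatives of the summands do not determine the derivative of the sum (Example 3.1).

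We identify the missing information for monotone maps on $\mathbb R^n$ with maximal sum. Theorem 3.1 shows that the interiority conditions can always be achieved by renormalizing the difference quotients, unless their sums escape to infinity. This gives exact formulas for sums (Corollary 3.1) and for perturbation maps (Theorem 3.2). No subregularity, calmness or differentiability of the set-valued terms is assumed. For semialgebraic maps, Theorem 3.3 gives a first-order rule with fixed weights.

Section 2 collects definitions and standard facts. Section 3 contains the results, their proofs and three examples.

## PRELIMINARIES

We write $\operatorname{dom}A$, $\operatorname{im}A$ and $\operatorname{gr}A$ for the domain, image and graph of a set-valued map $A$. The closed Euclidean unit ball is $\mathbb B$, and $P_V$ is the orthogonal projection onto a subspace $V$. For a set $Z$, we put $\pm Z:=Z\cup(-Z)$. The notation $A_j\to A$ means Painlevé–Kuratowski convergence of graphs. In finite dimensions, every sequence of maps has a convergent subsequence, possibly with empty limit [11, Theorem 4.18].

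**Definition 2.1** ([1, 12]). Let $F:X\to2^Z$ be a map between normed spaces, $(x,z)\in\operatorname{gr}F$ and $(w,q)\in X\times Z$.

(i) The *second-order contingent derivative* $D^2F(x,z,w,q)(u)$ consists of all $p$ for which there are $t_j\downarrow0$ and $(u_j,p_j)\to(u,p)$ with
$$z+t_jq+\tfrac12t_j^2p_j\in F\big(x+t_jw+\tfrac12t_j^2u_j\big).$$
The *contingent derivative* is $DF(x,z)=D^2F(x,z,0,0)$.

(ii) Requiring such $(u_j,p_j)$ for every sequence $t_j\downarrow0$ defines the *second-order adjacent derivative* $D^{b(2)}F(x,z,w,q)$. If the two derivatives agree, $F$ is *second-order proto-differentiable* at $(x,z)$ in the direction $(w,q)$.

**Definition 2.2.** A map $A:\mathbb R^n\to2^{\mathbb R^n}$ is *monotone* if $\langle a-a',y-y'\rangle\ge0$ for all $(y,a),(y',a')\in\operatorname{gr}A$. It is *maximal* if it has no proper monotone extension. Its *resolvent* is $J_A:=(I+A)^{-1}$. An affine map $\xi\mapsto b+S\xi$ is *skew* if $S^T=-S$.

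Adding a skew affine map preserves monotonicity.

**Remark 2.1.** We use the following facts, see [11, Chapter 12].

(M1) If $A$ is monotone, then $J_A$ is single-valued on its domain, and $|J_Aw-J_Aw'|^2\le\langle J_Aw-J_Aw',w-w'\rangle$. The map $A$ is maximal if and only if $J_A$ is defined everywhere.

(M2) A nonempty limit of maximal monotone maps is maximal monotone. For maximal monotone maps, $A_j\to A$ is equivalent to $J_{A_j}\to J_A$ pointwise, and also uniformly on bounded sets.

(M3) The domain and the image of a maximal monotone map contain the relative interiors of their convex hulls.

(M4) Let $A$ be maximal monotone with domain in a subspace $V$. Then $A(y)+V^\perp=A(y)$ for all $y$. Moreover, $L^TAL$ is maximal monotone for every injective linear $L:\mathbb R^d\to\mathbb R^n$ with image $V$.

**Remark 2.2** (John [13]). A convex body $Z=-Z$ in $\mathbb R^d$ lies in a unique ellipsoid $\mathcal E$ of least volume, and $d^{-1/2}\mathcal E\subseteq Z\subseteq\mathcal E$. By uniqueness, $\mathcal E$ depends continuously on $Z$ in the Hausdorff metric.

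**Remark 2.3** ([14]). A semialgebraic map with nonempty values has a semialgebraic selection. A semialgebraic function of $t>0$ either vanishes for all small $t$ or is asymptotic, as $t\downarrow0$, to $\kappa t^s$ with $\kappa\ne0$ and $s\in\mathbb Q$. Applying this to distance functions shows that a semialgebraic family of sets converges as $t\downarrow0$. Its limit is semialgebraic.

## MAIN RESULTS

Propositions 3.3 and 3.5 in [1] deal with two obstacles. Approximating sequences for different summands need not have the same argument, and a bounded sum of difference quotients may have unbounded terms. The following notion removes both obstacles.

Until the end of the proof of Theorem 3.1, the maps $A_{i,j}$ ($i=1,\dots,m$, $j\in\mathbb N$) are monotone on $\mathbb R^n$, and every sum $C_j:=\sum_iA_{i,j}$ is maximal monotone.

**Definition 3.1.** A *renormalization* of $(A_{i,j})$ consists of

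- an integer $0\le d\le n$, points $c_j\to c$ in $\mathbb R^n$ and $n\times d$ matrices $L_j\to L$, with $\operatorname{dom}C_j\subseteq c_j+\operatorname{im}L_j$;
- skew affine maps $\sigma_{i,j}$ on $\mathbb R^d$ with $\sum_i\sigma_{i,j}=0$,

such that, for each $i$, the maps
$$B_{i,j}(\xi):=L_j^TA_{i,j}(c_j+L_j\xi)-\sigma_{i,j}(\xi)$$
converge to a map $B_i$. The renormalization is *regular* if
$$\operatorname{dom}B_1\cap\operatorname{int}\operatorname{dom}B_2\cap\dots\cap\operatorname{int}\operatorname{dom}B_m\ne\emptyset,\tag{1}$$
$$0\in\operatorname{int}\big(\operatorname{im}(B_1+\dots+B_m)+\operatorname{im}L^T\big).\tag{2}$$
Its *reduced sum* is the map $H$ on $\mathbb R^n$ given by
$$H(v):=\{p\mid\exists\xi:\ v=c+L\xi,\ \ L^Tp\in B_1(\xi)+\dots+B_m(\xi)\}.\tag{3}$$

Each $B_i$ is computed from one summand, and (1)–(3) involve only the limits. The kernel of $L$ records displacements that are too small to appear in an ordinary derivative.

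We first show that every regular renormalization gives the correct limit. This is a variant of the convergence theorem in [10], and its proof uses the normalization argument of [1, Proposition 3.3].

**Proposition 3.1.** *For every regular renormalization, $H$ is maximal monotone and $C_j\to H$.*

*Proof.* The maps $B_{i,j}$ are monotone, hence so are $B_i$ and $H$. Fix $w\in\mathbb R^n$, and put $v_j:=J_{C_j}(w)$ and $p_j:=w-v_j\in C_j(v_j)$. There are $\xi_j$ and $b_{i,j}\in B_{i,j}(\xi_j)$ with
$$v_j=c_j+L_j\xi_j,\qquad L_j^Tp_j=\sum_ib_{i,j}.$$
We claim that $(\xi_j,b_{1,j},\dots,b_{m,j})$ is bounded.

Take any $\xi'\in\mathbb R^d$, $p'\in\mathbb R^n$ and $(\xi_i',b_i')\in\operatorname{gr}B_i$. Choose $(\xi'_{i,j},b'_{i,j})\in\operatorname{gr}B_{i,j}$ tending to $(\xi_i',b_i')$. Adding the inequalities $\langle b_{i,j}-b'_{i,j},\xi_j-\xi'_{i,j}\rangle\ge0$ gives
$$\begin{aligned}\sum_i\langle b_{i,j}-b'_{i,j},\xi'_{i,j}-\xi'\rangle+\Big\langle\sum_ib'_{i,j}-L_j^Tp',\ \xi_j-\xi'\Big\rangle&\le\langle p_j-p',v_j-c_j-L_j\xi'\rangle\\&\le\tfrac14|w-p'-c_j-L_j\xi'|^2.\end{aligned}$$
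The last expression is bounded.

Suppose that the claim fails. Along a subsequence, the norm of $(\xi_j,b_{1,j},\dots,b_{m,j})$ tends to infinity and the normalized vectors tend to some $(\zeta,\beta_1,\dots,\beta_m)\ne0$. Dividing by the norm, we obtain, for all the choices above,
$$\sum_i\langle\beta_i,\xi_i'-\xi'\rangle+\Big\langle\sum_ib_i'-L^Tp',\zeta\Big\rangle\le0.$$
Taking all $\xi_i'$ equal to $\xi'$ and using (2) gives $\zeta=0$. Next let $\xi'=\xi_1'$ be a point of the set in (1), and vary $\xi_2',\dots,\xi_m'$ near it. This gives $\beta_2=\dots=\beta_m=0$. Finally, varying $\xi'$ gives $\beta_1=0$. This contradiction proves the claim.

Thus $(v_j)$ is bounded, and each cluster point $v$ satisfies $w-v\in H(v)$. By (M1), $H$ is maximal and $v_j\to J_H(w)$. Now (M2) applies. ∎

The main task is to construct a regular renormalization. For a convex function one can normalize a sublevel set by John's theorem, as in [15]; related normalizations of cone factorizations appear in [16]. A monotone map need not have a potential. We therefore obtain the ellipsoid as a fixed point.

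**Proposition 3.2.** *Let $C$ be maximal monotone on $\mathbb R^n$ with $0\in C(0)$. Suppose that $V:=\operatorname{span}\operatorname{dom}C$ has dimension $d\ge1$. Then there is a linear map $L:\mathbb R^d\to\mathbb R^n$ with image $V$ and $\|L\|\le\sqrt d$ such that $M:=L^T(I+C)L$ is surjective and*
$$d^{-1/2}\mathbb B\subseteq\operatorname{conv}\big(\pm M^{-1}(\mathbb B)\big)\subseteq\mathbb B.\tag{4}$$

*Proof.* By (M4), we may assume that $V=\mathbb R^n=\mathbb R^d$. Put $J:=J_C$. For a symmetric positive definite $L$, we have $M^{-1}(\eta)=L^{-1}J(L^{-1}\eta)$, so $M$ is surjective.

Fix $0<a<1$. Let $\mathcal S$ be the compact convex set of symmetric matrices with eigenvalues in $[a,\sqrt d]$. Put $\pi(h):=h/\max\{1,|h|\}$ and
$$Z(L):=\operatorname{conv}\Big(a\mathbb B\cup\pm\pi\big(J(L^{-1}\mathbb B)\big)\Big),\qquad L\in\mathcal S.$$
This body depends continuously on $L$ and lies between $a\mathbb B$ and $\mathbb B$. Write its least ellipsoid as $\Theta(L)\mathbb B$, with $\Theta(L)$ symmetric positive definite. By Remark 2.2, $\Theta$ is a continuous map of $\mathcal S$ into itself. Brouwer's theorem gives $L=\Theta(L)$, and then
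$$d^{-1/2}\mathbb B\subseteq L^{-1}Z(L)\subseteq\mathbb B.\tag{5}$$
It remains to remove the two truncations, $\pi$ and $a\mathbb B$.

Let $|\eta|\le1$ and $h=J(L^{-1}\eta)$. Since $J(0)=0$, (M1) and (5) yield
$$|h|^2\le\langle\eta,L^{-1}h\rangle\le|L^{-1}h|\le\max\{1,|h|\}.$$
Hence $|h|\le1$, $\pi(h)=h$ and $|L^{-1}h|\le1$. This proves the second inclusion in (4).

Choose a basis $h^k=J(w^k)$, $k=1,\dots,d$, independently of $a$. Let $e$ be a unit eigenvector of $L$ with eigenvalue $\ell$. Apply the monotonicity of $J$ at $\pm e/\ell$ and $w^k$, and use the preceding bounds with $\eta=\pm e$. We get
$$|\langle e,h^k\rangle|\le\ell\big(1+|w^k|(1+|h^k|)\big),\qquad k=1,\dots,d.\tag{6}$$
So $\ell\ge\ell_0$ for some $\ell_0>0$ independent of $a$.

Take $a<\ell_0/\sqrt d$. The support function of $aL^{-1}\mathbb B$ is then less than $d^{-1/2}$ on unit vectors. By (5), that of $\pm M^{-1}(\mathbb B)$ is at least $d^{-1/2}$ there. This is the first inclusion in (4). ∎

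The next statement is a discrete analogue of Korn's inequality. It says that a bound on a sum of monotone maps bounds every summand up to a skew term.

**Proposition 3.3.** *Let $E_1,\dots,E_m$ be monotone on $\mathbb R^d$ with $0\in E_i(0)$. Call $(\xi,b_1,\dots,b_m)$ an $R$-tuple if*
$$b_i\in E_i(\xi)\ \text{ for all }i,\qquad|\xi|\le R,\qquad\Big|\sum_ib_i\Big|\le R.$$
*Let $(\xi^k,b_1^k,\dots,b_m^k)$, $k=1,\dots,d$, be $R$-tuples such that the matrix $[\xi^1\cdots\xi^d]$ has an inverse of norm at most $R$. Define matrices $N_i$ by $N_i\xi^k=b_i^k$, and put $S_i:=\frac12(N_i-N_i^T)$.*

*Then there is a constant $\Gamma$, depending only on $R$ and $d$, such that $\|\sum_iS_i\|\le\Gamma$ and*
$$|b_i-S_i\xi|\le\Gamma\quad\text{for every }R\text{-tuple and every }i.\tag{7}$$
*If $E_i$ is cyclically monotone, then also $\|S_i\|\le\Gamma$.*

*Proof.* For two $R$-tuples, the numbers $\langle b_i-b_i',\xi-\xi'\rangle$ are nonnegative and their sum is at most $4R^2$. Comparison with the zero tuple gives $0\le\langle b_i,\xi\rangle\le R^2$. Therefore
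$$|\langle b_i,\xi'\rangle+\langle b_i',\xi\rangle|\le4R^2.\tag{8}$$
With the $k$th given tuple as the second one, this reads $|\langle b_i+N_i^T\xi,\xi^k\rangle|\le4R^2$. Hence
$$|b_i+N_i^T\xi|\le4\sqrt d\,R^3.$$
Applying this to the given tuples shows that $\|N_i+N_i^T\|\le4dR^4$. Now (7) follows from
$$b_i-S_i\xi=(b_i+N_i^T\xi)-\tfrac12(N_i+N_i^T)\xi.$$
Moreover, $\|\sum_iS_i\|\le\|\sum_iN_i\|\le\sqrt d\,R^2$.

If $E_i$ is cyclically monotone, the cycle $0,\xi^k,\xi^l$ gives $\langle b_i^k,\xi^l\rangle\le2R^2$ for all $k,l$. By (8), these numbers are also at least $-6R^2$. This bounds $N_i$. ∎

**Theorem 3.1.** *Let $A_{i,j}$ be monotone maps on $\mathbb R^n$ whose sums $C_j$ are maximal monotone. Suppose that some bounded set meets $\operatorname{gr}C_j$ for infinitely many $j$. Then a subsequence of $(A_{i,j})$ has a regular renormalization. If all $A_{i,j}$ are cyclically monotone, each $\sigma_{i,j}$ can be taken to be a constant map.*

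*Proof.* We pass to subsequences without relabeling. Choose $(c_j,z_j)\in\operatorname{gr}C_j$ converging to some $(c,z)$, and write $z_j=\sum_ia_{i,j}$ with $a_{i,j}\in A_{i,j}(c_j)$. We may assume that the affine hull of $\operatorname{dom}C_j$ has a fixed dimension $d$. If $d=0$, conditions (1) and (2) hold trivially in $\mathbb R^0$. So let $d\ge1$.

Apply Proposition 3.2 to $C_j(c_j+\cdot)-z_j$ to obtain $L_j$. Put
$$E_{i,j}(\xi):=L_j^T\big(A_{i,j}(c_j+L_j\xi)-a_{i,j}\big),\qquad E^j:=\sum_iE_{i,j}.$$
By (M4), $E^j$ is maximal monotone, and $0\in E^j(0)$. We may assume that $L_j\to L$ and that $E^j\to E$, with $E$ maximal monotone.

By (4), for every $\eta\in\mathbb B$ there is $\xi_j\in\mathbb B$ with $\eta-L_j^TL_j\xi_j\in E^j(\xi_j)$. Passing to the limit gives
$$\mathbb B\subseteq\operatorname{im}E+\operatorname{im}L^T.\tag{9}$$
Also by (4), for every unit vector $e$ there is a bounded sequence $(\xi_j,b_j)\in\operatorname{gr}E^j$ with $|\langle e,\xi_j\rangle|\ge d^{-1/2}$. Thus $\operatorname{dom}E$ spans $\mathbb R^d$. It contains $0$, so it has nonempty interior by (M3).

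Choose $d$ points of $\operatorname{gr}E$ whose first components form a basis. Approximate them by points of $\operatorname{gr}E^j$, and decompose the second components among the $E_{i,j}$. For large $j$, Proposition 3.3 gives skew matrices $S_{i,j}$. These matrices do not depend on $R$, and they satisfy (7) for every large $R$ with a constant independent of $j$.

Subtracting the bounded matrices $\frac1m\sum_lS_{l,j}$ preserves this property, so we may assume that $\sum_iS_{i,j}=0$. In the cyclically monotone case the $S_{i,j}$ are bounded, and we replace them by $0$. Define
$$\sigma_{i,j}(\xi):=L_j^T\big(a_{i,j}-\tfrac1mz_j\big)+S_{i,j}\xi.$$
Then $\sum_i\sigma_{i,j}=0$ and
$$B_{i,j}(\xi)=E_{i,j}(\xi)-S_{i,j}\xi+\tfrac1mL_j^Tz_j.$$
We may assume that $B_{i,j}\to B_i$ for every $i$.

Any $(\xi,b)\in\operatorname{gr}E$ is a limit of points $(\xi_j,\sum_ib_{i,j})$ with $b_{i,j}\in E_{i,j}(\xi_j)$. By (7), each sequence $b_{i,j}-S_{i,j}\xi_j$ is bounded. Taking cluster points, we obtain
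$$b+L^Tz\in B_1(\xi)+\dots+B_m(\xi).$$
Hence $\operatorname{dom}E\subseteq\operatorname{dom}B_i$ for all $i$, which proves (1). The same inclusion and (9) prove (2). ∎

**Corollary 3.1** (exact sum rule). *Let $A_1,\dots,A_m$ be monotone on $\mathbb R^n$, and let $C:=\sum_iA_i$ be maximal monotone. Let $(y,z)\in\operatorname{gr}C$ and $r,q\in\mathbb R^n$. Fix any vectors $z_i,q_i$ with $z=\sum_iz_i$ and $q=\sum_iq_i$. For $t_j\downarrow0$, put*
$$A_{i,j}(v):=\frac{A_i\big(y+t_jr+\frac12t_j^2v\big)-z_i-t_jq_i}{\frac12t_j^2}.$$
*Then, for all $v$,*
$$D^2C(y,z,r,q)(v)=\bigcup\Big\{p\ \Big|\ \exists\xi:\ v=c+L\xi,\ \ L^Tp\in\sum_iB_i(\xi)\Big\},\tag{10}$$
*where the union is over all sequences $t_j\downarrow0$ and all regular renormalizations of $(A_{i,j})$.*

*If $C$ is second-order proto-differentiable at $(y,z)$ in the direction $(r,q)$, in particular if $C$ is semialgebraic, then any one regular renormalization gives the whole derivative.*

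*Proof.* The sums $C_j$ are the second-order difference quotients of $C$, and they are maximal monotone. Proposition 3.1 gives the inclusion "$\supseteq$".

Conversely, if $p\in D^2C(y,z,r,q)(v)$, then $(v,p)$ is a limit of points of $\operatorname{gr}C_j$ for some $t_j\downarrow0$. By Theorem 3.1, a subsequence has a regular renormalization. By Proposition 3.1, $p\in H(v)$.

Under proto-differentiability, $C_j\to D^2C(y,z,r,q)$ for every $t_j\downarrow0$, so every reduced sum equals this derivative. Semialgebraic maps have this property by Remark 2.3. ∎

**Remark 3.1.** (i) The sum is maximal if the $A_i$ are maximal and the relative interiors of their domains meet [11, Corollary 12.44]. This condition involves neither the point nor the direction of differentiation.

(ii) The proof does not use the form of the parabolas. It applies unchanged to difference quotients of any order.

We now turn to generalized perturbation maps. In the notation of [1], one takes $F_1=F$ and $F_2(x,y)=K(y)$, with $K$ empty outside the constraint set. We also allow a smooth term, which need not be monotone.

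**Theorem 3.2.** *Let $X$ be a normed space and*
$$G(x,z):=\Big\{y\in\mathbb R^n\ \Big|\ z\in f(x,y)+\sum_{i=1}^mF_i(x,y)\Big\}.$$
*Let $\bar y\in G(\bar x,\bar z)$. Suppose that $f:X\times\mathbb R^n\to\mathbb R^n$ is twice Fréchet differentiable at $(\bar x,\bar y)$, with derivatives $f'$ and $f''$ there. Suppose also that, for all $x$ near $\bar x$, the maps $F_i(x,\cdot)$ are monotone and their sum is maximal.*

*Fix a direction $(w,q,r)$. For $t_j\downarrow0$ and $u_j\to u$, put*
$$A_{i,j}(v):=\frac{F_i\big(\bar x+t_jw+\frac12t_j^2u_j,\ \bar y+t_jr+\frac12t_j^2v\big)-\frac1m\big(\bar z-f(\bar x,\bar y)+t_j(q-f'(w,r))\big)}{\frac12t_j^2}.$$
*Then $v\in D^2G(\bar x,\bar z,\bar y,w,q,r)(u,p)$ if and only if there are such sequences, a regular renormalization of $(A_{i,j})$ and a vector $\xi$ with*
$$v=c+L\xi,\qquad L^T\big(p-f'(u,v)-f''((w,r),(w,r))\big)\in\sum_iB_i(\xi).\tag{11}$$
*Moreover, $v$ belongs to the second-order adjacent derivative at $(u,p)$ if and only if this can be achieved along a subsequence of every sequence $t_j\downarrow0$.*

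*Proof.* Put $\hat p:=p-f'(u,v)-f''((w,r),(w,r))$, and fix $t_j\downarrow0$ and $u_j\to u$. By Taylor's formula, the inclusion in Definition 2.1 holds for $G$ with some $(p_j,v_j)\to(p,v)$ if and only if $(v,\hat p)$ is a limit of points of $\operatorname{gr}\sum_iA_{i,j}$.

Condition (11) implies this by Proposition 3.1. Conversely, it implies (11) along a subsequence, by Theorem 3.1 and Proposition 3.1.

Membership in the adjacent derivative means that the distance from $(u,p,v)$ to the rescaled graph of $G$ tends to $0$ as $t\downarrow0$. This holds if and only if every sequence $t_j\downarrow0$ has a subsequence along which the distance tends to $0$. ∎

No continuity of $F_i$ in $x$ was used.

The renormalization in Theorem 3.1 comes from a fixed point argument and may vary irregularly with $j$. For first-order derivatives of semialgebraic maps, it can be replaced by a single matrix.

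**Definition 3.2.** Let $V\subseteq\mathbb R^n$ be a subspace and $W$ a symmetric operator on $V$. Put $t^W:=\exp((\log t)W)$, and read a scalar in an exponent as a multiple of the identity. For $(y,a)\in\operatorname{gr}A$, define
$$A^{W,t}(\xi):=t^{W-2}P_V\big(A(y+t^W\xi)-a\big),\qquad\xi\in V.$$
The *weighted derivative* $D_WA(y,a)$ is the outer graphical limit of $A^{W,t}$ as $t\downarrow0$. We omit $(y,a)$ when it equals $(0,0)$.

For $V=\mathbb R^n$ and $W=I$, this is the contingent derivative. If $A$ is semialgebraic and $W$ has rational eigenvalues, the outer limit is a limit by Remark 2.3. The definition also gives the scaling rule
$$(\xi,\eta)\in\operatorname{gr}A^{W,t}\iff(\tau^W\xi,\tau^{2-W}\eta)\in\operatorname{gr}A^{W,t/\tau}.\tag{12}$$
In particular, the span of $\operatorname{dom}D_WA(y,a)$ is invariant under $W$.

The next result is a counterpart, for monotone maps, of Schulz's quasi-homogeneous principal part of a smooth convex function of finite type [17]. The weights $1$ and $2$ correspond to the two scales of the $\mathcal{VU}$-decomposition [18].

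**Proposition 3.4.** *Let $T$ be semialgebraic and maximal monotone on $\mathbb R^n$, with $0\in T(0)$. Suppose that $\operatorname{dom}T$ spans $\mathbb R^n$ and that $0\in\operatorname{int}\operatorname{im}D_IT$. Then there is a symmetric matrix $W$ with rational eigenvalues in $[1,2]$ such that*
$$\operatorname{int}\operatorname{dom}D_WT\ne\emptyset,\qquad0\in\operatorname{int}\operatorname{im}D_WT.$$

*Proof.* For a symmetric $W$ with rational eigenvalues at least $1$, the map $B:=D_WT$ is semialgebraic and maximal monotone. Put $U:=\operatorname{span}\operatorname{dom}B$. Call $W$ *admissible* if $0\in\operatorname{int}\operatorname{im}B$ and $U^\perp$ lies in the eigenspace of the largest eigenvalue of $W$.

The matrix $I$ is admissible. Given an admissible $W$ with $U\ne\mathbb R^n$, we construct another one with a strictly larger $U$.

*Step 1: choice of the next scale.* Let $Q:=P_{U^\perp}$. It commutes with $W$, and $\lambda^QB\lambda^Q=B$ for all $\lambda>0$ by (M4).

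Choose finitely many points $(\xi,\eta)\in\operatorname{gr}B$ whose first components span $U$ and whose second components have $0$ in the interior of their convex hull. Let $\rho$ bound the corresponding numbers $|\xi+\eta|$. For a maximal monotone $\tilde B$, put
$$\Delta(\tilde B):=\max_{|w|\le\rho}|J_{\tilde B}(w)-J_B(w)|.$$
If $\Delta(\tilde B)$ is small, then $\operatorname{gr}\tilde B$ has points near the chosen ones. By (M3), there is therefore $\varepsilon>0$ such that
$$\Delta(\tilde B)\le\varepsilon\ \Longrightarrow\ 0\in\operatorname{int}\operatorname{im}\tilde B\ \text{ and }\ (I-Q)\operatorname{dom}\tilde B\text{ spans }U.\tag{13}$$

Put $T_{t,\lambda}:=\lambda^QT^{W,t}\lambda^Q$. The function $\Delta(T_{t,\lambda})$ is continuous and semialgebraic for $t,\lambda>0$. It tends to $0$ when $t\downarrow0$ and $\lambda$ tends to a positive number.

For fixed $t$, we have $\Delta(T_{t,\lambda})>\varepsilon$ for all small $\lambda$. Otherwise $T_{t,\lambda_j}\to\tilde B$ for some $\lambda_j\downarrow0$, with $\Delta(\tilde B)\le\varepsilon$. Take $(h,b)\in\operatorname{gr}T^{W,t}$ with $Qh\ne0$. If $(\xi_j,\eta_j)\in\operatorname{gr}T_{t,\lambda_j}$ tends to $(\xi,\eta)$, monotonicity gives
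$$0\le\lambda_j\big\langle\eta_j-\lambda_j^Qb,\ \xi_j-\lambda_j^{-Q}h\big\rangle\longrightarrow-\langle\eta,Qh\rangle.$$
So $\langle\eta,Qh\rangle\le0$ on $\operatorname{im}\tilde B$, contrary to (13).

Consequently, for small $t$ there is a semialgebraic choice of $\lambda(t)\in(0,1)$ with $\Delta(T_{t,\lambda(t)})=\varepsilon$. Necessarily $\lambda(t)\to0$. Hence $\lambda(t)\sim\kappa t^s$ with $\kappa>0$ and a rational $s>0$.

*Step 2: the span of the domain grows.* Put
$$W':=W+sQ,\qquad B':=D_{W'}T,\qquad U':=\operatorname{span}\operatorname{dom}B'.$$
Since $T^{W',t}=T_{t,t^s}$, we have $T_{t,\lambda(t)}\to\kappa^QB'\kappa^Q$. Thus
$$\Delta(\kappa^QB'\kappa^Q)=\varepsilon.\tag{14}$$
By (13), $0\in\operatorname{int}\operatorname{im}B'$ and $(I-Q)U'=U$. The top eigenspace of $W'$ is exactly $U^\perp$. As $U'$ is invariant under $W'$, it is invariant under $Q$. Therefore $U\subseteq U'$, and $W'$ is admissible.

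Suppose that $U'=U$. Apply Proposition 3.1 with $m=1$, $A_{1,j}=T^{W,t_j}$, $c_j=0$ and $L_j=t_j^{sQ}\to I-Q$, for any $t_j\downarrow0$. Here $B_1=B'$, so the renormalization is regular. We get
$$\operatorname{gr}B=\{((I-Q)\xi,p)\mid(I-Q)p\in B'(\xi)\}=\operatorname{gr}B',$$
where the last equality follows from (M4). Then $\kappa^QB'\kappa^Q=B$, contrary to (14). So $U'$ is strictly larger than $U$.

After at most $n$ repetitions, we reach an admissible $W$ with $U=\mathbb R^n$. By (M3), $\operatorname{dom}B$ then has nonempty interior.

*Step 3: the weights are at most $2$.* Suppose that the largest eigenvalue $\alpha$ of this $W$ exceeds $2$, and let $Q_\alpha$ be its eigenprojection. Take $(h,b)\in\operatorname{gr}T$ with $Q_\alpha h\ne0$. If $(\xi_t,\eta_t)\in\operatorname{gr}T^{W,t}$ tends to $(\xi,\eta)$, then
$$0\le t^\alpha\big\langle\eta_t-t^{W-2}b,\ \xi_t-t^{-W}h\big\rangle\longrightarrow-\langle\eta,Q_\alpha h\rangle.$$
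This contradicts $0\in\operatorname{int}\operatorname{im}B$. ∎

**Theorem 3.3.** *Let $C$ be semialgebraic and maximal monotone on $\mathbb R^n$. Let $(y,z)\in\operatorname{gr}C$ and $V:=\operatorname{span}(\operatorname{dom}C-y)$. There is a symmetric operator $W$ on $V$, with rational eigenvalues in $[1,2]$, having the following property.*

*For every decomposition $C=\sum_{i=1}^mA_i$ into semialgebraic monotone maps, and all $a_i\in A_i(y)$ with $\sum_ia_i=z$,*
$$D_WC(y,z)=\sum_iD_WA_i(y,a_i),\tag{15}$$
$$DC(y,z)(v)=\Big\{p\ \Big|\ \exists\xi\in V:\ v=P\xi,\ \ Pp\in\sum_iD_WA_i(y,a_i)(\xi)\Big\}.\tag{16}$$
*Here $P$ is the orthogonal projection of $\mathbb R^n$ onto $\ker(W-I)$.*

*Proof.* After translations, $y=z=0$ and $a_i=0$. The case $V=\{0\}$ is immediate. By (M4), we may replace each map $A$ by $P_VA|_V$ and assume that $V=\mathbb R^n$.

The map $DC(0,0)$ is maximal monotone by (M2) and Remark 2.3. Hence $T:=I+C$ has a surjective derivative $D_IT$. Let $W$ be given by Proposition 3.4. It does not depend on the decomposition.

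Put $E:=D_WC$, which is maximal monotone. Since $t^{2W-2}\to P$, we have $D_WT=E+P$. Therefore
$$\operatorname{int}\operatorname{dom}E\ne\emptyset,\qquad0\in\operatorname{int}(\operatorname{im}E+\operatorname{im}P).\tag{17}$$

We show that no skew terms are needed. Choose $n$ points of $\operatorname{gr}E$ whose first components form a basis. Approximate them in $\operatorname{gr}C^{W,t}$ and decompose the approximations, semialgebraically in $t$. Proposition 3.3, applied to the maps $A_i^{W,t}$, gives semialgebraic skew matrices $S_{i,t}$. For each $R$, they satisfy (7) uniformly for small $t$.

Let $(\xi,b_1,\dots,b_m)$ be one of the chosen tuples at scale $t/2$. By (12), $(2^{-W}\xi,2^{W-2}b_1,\dots,2^{W-2}b_m)$ is an $R$-tuple at scale $t$, for a fixed $R$. Thus both
$$b_i-S_{i,t/2}\,\xi\qquad\text{and}\qquad2^{W-2}b_i-S_{i,t}\,2^{-W}\xi$$
are bounded. The chosen vectors $\xi$ tend to a basis, so
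$$S_{i,t/2}-2^{2-W}S_{i,t}\,2^{-W}\quad\text{is bounded as }t\downarrow0.$$

Work in an orthonormal eigenbasis of $W$, with eigenvalues $\alpha_k$. For the $(k,l)$ entry $\varphi(t)$ of $S_{i,t}$, the function
$$\varphi(t/2)-2^{2-\alpha_k-\alpha_l}\varphi(t)$$
is bounded. If $\varphi$ were unbounded, then $\varphi(t)\sim\kappa t^{-\gamma}$ with $\kappa\neq0$ and $\gamma>0$. This would force $2^\gamma=2^{2-\alpha_k-\alpha_l}\le1$, which is impossible. Hence the $S_{i,t}$ are bounded.

By (7), for each $R$ all components of the $R$-tuples are now bounded, uniformly for small $t$. It follows that $E(\xi)\subseteq\sum_iD_WA_i(\xi)$ for all $\xi$. The right side defines a monotone map and $E$ is maximal, which proves (15).

Finally, take $t_j\downarrow0$ and $A_{i,j}(v)=A_i(t_jv)/t_j$. Choose $c_j=0$, $\sigma_{i,j}=0$ and $L_j=t_j^{W-1}\to P$. Then $B_i=D_WA_i$, and this renormalization is regular by (15) and (17). Proposition 3.1 gives (16). ∎

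In the first two examples, $N_\Omega$ is the normal cone map of a convex set $\Omega$. Limits of subdifferentials are computed from epi-limits by Attouch's theorem [11, Theorem 12.35].

**Example 3.1** (every rational weight in $(1,2]$ is needed). Let $\alpha\in(1,2]$ be rational and $\kappa>0$. On $\mathbb R^2$, put
$$A_1:=N_{\{y_2\ge|y_1|^\alpha\}},\qquad A_2:=\partial\big(\kappa|y_2|^{2/\alpha}\big).$$
Their sum $C$ is maximal monotone. At $(0,0)$, we have $DA_1=N_{\mathbb R\times\mathbb R_+}$ and $DA_2=N_{\mathbb R\times\{0\}}$, for every $\kappa$. Hence
$$(DA_1+DA_2)(v_1,0)=\{0\}\times\mathbb R.$$

For $W=\operatorname{diag}(1,\alpha)$, we have $A_i^{W,t}=A_i$. Condition (1) is clear. Condition (2) holds because $C$ is the subdifferential of a function with bounded sublevel sets. The minimum of that function over $y_2$ is $\kappa y_1^2$. So Proposition 3.1 gives $\operatorname{dom}DC(0,0)=\mathbb R\times\{0\}$ and
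$$DC(0,0)(v_1,0)=\{2\kappa v_1\}\times\mathbb R.$$
Both inclusions of the usual sum rule fail. Moreover, $DA_1$ and $DA_2$ do not determine $DC$.

Any $W$ with eigenvalues in $[1,2]$ that satisfies (16) must fix $(1,0)$, so $W=\operatorname{diag}(1,\beta)$. If $\beta<\alpha$, then $D_WA_i=DA_i$, and (16) forces $p_1=0$. If $\beta>\alpha$, then $\operatorname{dom}D_WA_1=\{0\}\times\mathbb R_+$, and (16) forces $v=0$. Thus only $\beta=\alpha$ works.

**Example 3.2** (a nonzero direction). On $\mathbb R^3$, let
$$A_1:=N_{\{y_1,y_3\ge0,\ y_2^2\le y_1y_3\}},\qquad A_2:=\partial\,\tfrac12(|y_1|+|y_3|)^2.$$
In Corollary 3.1, take $y=z=z_1=z_2=q_1=0$ and $r=q=q_2=(1,0,0)$. Choose $c_j=0$, $\sigma_{i,j}=0$ and $L_j=\operatorname{diag}(1,1,t_j/2)$. Then
$$B_1=N_{\{\xi_3\ge\xi_2^2\}},\qquad B_2=\partial\big(\tfrac12\xi_1^2+|\xi_3|\big).$$
This renormalization is regular, as in Example 3.1. By Corollary 3.1,
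$$D^2(A_1+A_2)(0,0,r,q)(v_1,v_2,0)=\{(v_1,2v_2)\}\times\mathbb R,$$
and the value is empty when $v_3\ne0$. The sum of the two second-order derivatives at $(v_1,v_2,0)$ is $\{(v_1,0)\}\times\mathbb R$. The missing term $2v_2$ comes from a displacement of $y_3$ of order $t^3$.

**Example 3.3** (the skew terms are needed). Let $S$ be the rotation of $\mathbb R^2$ by a right angle, and put
$$A_1(y):=y+(\log|y|)Sy,\qquad A_2(y):=y-(\log|y|)Sy,\qquad A_i(0):=0.$$
These maps are continuous. Away from $0$, the symmetric parts of their Jacobians have eigenvalues $\frac12$ and $\frac32$, so the maps are monotone. Their sum is $2I$.

We have $A_i(tv)/t=A_i(v)\pm(\log t)Sv$. Hence $c_j=0$, $L_j=I$ and $\sigma_{i,j}=\pm(\log t_j)S$ define a regular renormalization of these quotients, with $B_i=A_i$.

In any regular renormalization, $H=2I$, so $d=2$ and $L$ is invertible. If the linear parts of $\sigma_{2,j}$ were bounded, the term $(\log t_j)L_j^TSL_j$ would leave at most one point in $\operatorname{dom}B_2$, contrary to (1). Thus the skew terms cannot be omitted from Theorem 3.1.

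Formula (16) would also require $W=I$ here, whereas $\operatorname{dom}DA_i(0,0)=\{0\}$. So Theorem 3.3 fails without the assumption that the summands are semialgebraic.

## CONCLUSION

For monotone maps on $\mathbb R^n$ with maximal sum, renormalizing the summands replaces the qualification conditions of the second-order sum rule. Every regular renormalization gives elements of the derivative, and every element arises in this way. The same holds for the generalized perturbation maps of Theorem 3.2. For semialgebraic maps, one matrix of rational weights gives the first-order rule for all semialgebraic monotone decompositions at once.

The reduction to fixed weights is proved only at first order. Infinite-dimensional unknowns and nonmonotone set-valued summands are not covered.
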